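# Low-rank Approximation of Quaternion Matrices with Pure Output: Few Passes, but Exponentially Many Products in the Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A color image is a pure quaternion matrix, but the approximation returned by a randomized quaternion SVD is generally not pure. We study the cost of competing, in the spectral norm, with the best pure output. Two formats are considered: the imaginary part of a rank-$k$ matrix, and a pure matrix of rank $k$. For both, an $m\times n$ input can be approximated within a factor $1+\varepsilon$ of the optimum in $O(\varepsilon^{-1/2}\log(m+n))$ passes, using $k\,2^{O(\varepsilon^{-1/2})}\log(m+n)$ matrix–vector products and unrestricted computation. Our main result is that an exponential cost cannot be avoided. Every randomized adaptive algorithm that accesses the input through such products needs $2^{\Omega(\varepsilon^{-1/4})}$ of them, already for rank $\Theta(\varepsilon^{-1/4})$ and dimension $2^{\Theta(\varepsilon^{-1/4})}$. The exact exponent, between $1/4$ and $1/2$, remains open.

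## 1. Introduction

Quaternion matrices allow the three channels of a color image to be processed as one object, $X=X_1\mathbf i+X_2\mathbf j+X_3\mathbf k$. The quaternion SVD (QSVD) [16] gives the best rank-$k$ approximation of $X$, and randomized algorithms approximate it efficiently [9].

Building on Bjarkason [5], Ahmadi-Asl, Nobakht Kooshkghazi and Leplat [1] gave such algorithms for any budget of $v\ge2$ passes. Their bounds bring the expected spectral error, before truncation, down to $(1+\varepsilon)\sigma_{k+1}$ after $O(\varepsilon^{-1}\log(m+n))$ passes with $O(k)$ vectors each.

The computed matrix $L$ generally has a real part, so the image that is displayed is $\operatorname{Im}L$. The natural target for compression is therefore $\inf\|X-\operatorname{Im}L\|$ over matrices $L$ of rank at most $k$. This can be zero while $\sigma_{k+1}$ is not (Example 1).

Song, Ding and Ng [14] proposed the alternative of requiring $L$ itself to be pure, and studied a locally convergent method in the Frobenius norm. We ask whether the guarantees of [1] can be strengthened so that they compete with either target.

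For unconstrained real matrices, $O(k\varepsilon^{-1/2}\log(m+n))$ products suffice [10], and this is optimal up to logarithms in large dimension [3, 17]. Approximation from general structured families has been studied in the Frobenius norm [2]. We know of no earlier superpolynomial lower bound on products for either pure format, and no earlier $(1+\varepsilon)$ spectral guarantee from a sublinear number of products.

The contributions below hold for both formats.

- **Few passes suffice.** The factor $1+\varepsilon$ is attainable with the same order of passes as block Krylov iteration, if blocks may have exponential width and computation is free (Theorem 3).
- **Exponentially many products are necessary.** For rank $\Theta(\varepsilon^{-1/4})$ and sufficiently large dimension, every algorithm needs $2^{\Omega(\varepsilon^{-1/4})}$ products, even in exact arithmetic with unlimited computation (Theorem 8).
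- **Narrow blocks converge very slowly.** With blocks of polynomial width, the relative excess error after $v$ passes is at least of order $(\log v)^{-4}$ in the worst case over ranks and inputs (Corollary 9).

Section 2 fixes notation. Section 3 presents the algorithm. Section 4 constructs the hard matrices, and Section 5 proves the lower bound. Section 6 concludes.

## 2. Preliminaries

We write $\mathbb H$ for the quaternions and $(e_0,e_1,e_2,e_3)=(1,\mathbf i,\mathbf j,\mathbf k)$. A matrix $Y=\sum_aY_ae_a$ with real components $Y_a$ is *pure* if $Y_0=0$, and $\operatorname{Im}Y=Y-Y_0$. Its *channels* are $Y_1,Y_2,Y_3$.

Unmarked norms are Euclidean or spectral; note that $\|Y_a\|\le\|Y\|$. For a real subspace $W$, let $W_{\mathbb H}$ be the set of quaternion vectors with all four components in $W$. The letters $c,C$ denote positive absolute constants that may change from line to line.

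**Definition 1 (formats).** Let $\mathcal I_k$ be the closure of $\{\operatorname{Im}L:\operatorname{rank}L\le k\}$, and let $\mathcal P_k$ be the set of pure matrices of rank at most $k$. For $\mathcal C\in\{\mathcal I_k,\mathcal P_k\}$ and pure $X$, put
$$\operatorname{opt}(X)=\min_{Y\in\mathcal C}\|X-Y\|.$$

Both classes are preserved by multiplication with real matrices on either side. If $L=UV^H$ and $V$ has $k$ columns, then $L$ and its channels annihilate every real vector orthogonal to the $4k$ components of those columns. Hence, after passing to limits,
$$Y\in\mathcal I_k\ \Longrightarrow\ Y\text{ vanishes on a real subspace of codimension at most }4k. \tag{1}$$
In particular, $\operatorname{opt}(X)\ge\sigma_{4k+1}(X)$ for both classes.

**Example 1.** Let $\omega=(1,\mathbf i,\mathbf j,\mathbf k)^T$ and
$$\Lambda_k=\operatorname{Im}(\omega\omega^H\otimes I_k)=(\omega\omega^H-I_4)\otimes I_k .$$
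This matrix is pure and Hermitian, with eigenvalues $3$ ($k$ times) and $-1$ ($3k$ times). It lies in $\mathcal I_k$, so its optimal error in that format is zero. However, $\sigma_{k+1}=1$, and the imaginary part of its truncated QSVD has error $3/4$.

**Definition 2 (access).** A *product* returns $Xz$ or $X^Hz$ exactly, for a chosen quaternion vector $z$. A *pass* multiplies $X$ or $X^H$ by a block of vectors. Algorithms may be randomized and adaptive, and all other computation is free.

We use two known results.

**Lemma 1** [10, Theorem 1]. *Let $A$ be a real $m\times n$ matrix, $\ell<\min(m,n)$ and $0<\varepsilon<1$. Block Krylov iteration uses $O(\varepsilon^{-1/2}\log(m+n))$ passes and $O(\ell\varepsilon^{-1/2}\log(m+n))$ products. With probability at least $0.99$, it returns $Z$ with $\ell$ orthonormal columns such that $\|A(I-ZZ^T)\|\le(1+\varepsilon)\sigma_{\ell+1}(A)$.*

**Lemma 2** [8, 11]. *Two players hold subsets of an $\ell$-element set. Any protocol with shared randomness that decides whether the subsets intersect, with success probability at least $0.6$ on every input, communicates at least $c\ell$ bits.*

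## 3. A pass-efficient algorithm with pure output

The algorithm grows real subspaces around the dominant singular vectors, solves the problem on those subspaces, and tapers the solution. If $4k\ge\min(m,n)$, one pass with at most $4k$ vectors reads all of $X$, so we assume otherwise.

**Algorithm 1.** *Input:* a pure $X\in\mathbb H^{m\times n}$, a class $\mathcal C$, and $0<\varepsilon\le1$.

1. Apply Lemma 1 to the real $4m\times4n$ representation of $X$, with $\ell=16k$ and accuracy $\varepsilon/3$. Split each column of $Z$ into its four components, and let $\mathcal V_0\subset\mathbb R^n$ be the span of all of them.
2. Put $s=\lceil2/\sqrt\varepsilon\rceil$. Compute the following spaces for indices up to $s-1$:
$$\mathcal U_j=\sum_{a=1}^3X_a\mathcal V_j,\qquad \mathcal V_{j+1}=\mathcal V_j+\sum_{a=1}^3X_a^T\mathcal U_j .$$
Set $\mathcal U_{-1}=0$, $\mathcal V_{-1}=0$, $\mathcal U_s=\mathbb R^m$ and $\mathcal V_s=\mathbb R^n$.
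3. Let $\hat X$ be $X$ compressed to $\mathcal U_{s-1}$ and $\mathcal V_{s-1}$ by orthogonal projectors. Find a best approximation $\hat Y\in\mathcal C$ of $\hat X$.
4. Let $P_j$ and $Q_j$ project onto $\mathcal U_j\ominus\mathcal U_{j-1}$ and $\mathcal V_j\ominus\mathcal V_{j-1}$, and let $\theta_j=\pi j/(2s)$. Return $Y=F_U\hat YF_V$, where
$$F_U=\sum_{j=0}^s\cos\theta_j\,P_j,\qquad F_V=\sum_{j=0}^s\cos\theta_j\,Q_j .$$

The analysis adapts the IMS localization formula from spectral theory [13].

**Theorem 3.** *For either class, Algorithm 1 returns $Y\in\mathcal C$ with $\|X-Y\|\le(1+\varepsilon)\operatorname{opt}(X)$ with probability at least $0.99$. It uses $O(\varepsilon^{-1/2}\log(m+n))$ passes and*
$$O\big(k\varepsilon^{-1/2}\log(m+n)+k\,100^{1/\sqrt\varepsilon}\big)$$
*products.*

*Proof.* A product with a real vector reveals its products with all three channels. Also $\dim\mathcal V_j\le64k\cdot10^j$ and $\dim\mathcal U_j\le3\dim\mathcal V_j$. This gives the stated costs. The output lies in $\mathcal C$ because $F_U$ and $F_V$ are real.

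Put $\mu=(1+\varepsilon/3)\operatorname{opt}(X)$. The real representation repeats each singular value four times. Lemma 1 and the bound $\operatorname{opt}(X)\ge\sigma_{4k+1}(X)$ therefore give $\|X(I-Q_0)\|\le\mu$ with probability at least $0.99$. Compressing an optimal approximation of $X$ shows that $\|\hat X-\hat Y\|\le\mu$.

Define $G_U,G_V$ like $F_U,F_V$, with sines in place of cosines. By construction, $P_iXQ_j=0$ unless $j\in\{i,i+1\}$. Moreover, $F_UXF_V=F_U\hat XF_V$ and $Q_0G_V=0$. It follows that
$$X-Y=\begin{bmatrix}F_U&G_U\end{bmatrix}\begin{bmatrix}\hat X-\hat Y&0\\0&X(I-Q_0)\end{bmatrix}\begin{bmatrix}F_V\\G_V\end{bmatrix}+\Big(1-\cos\frac{\pi}{2s}\Big)\sum_{j=1}^sP_{j-1}XQ_j .$$

The first term has norm at most $\mu$, since $F_U^2+G_U^2=I$ and $F_V^2+G_V^2=I$. The terms of the last sum have mutually orthogonal row spaces and column spaces, and each has norm at most $\mu$. Hence
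$$\|X-Y\|\le\Big(1+\frac{\pi^2}{8s^2}\Big)\mu\le(1+\varepsilon/3)^2\operatorname{opt}(X)\le(1+\varepsilon)\operatorname{opt}(X).\qquad\square$$

Step 3 is a nonconvex problem, and we make no claim about its running time. We next show that the exponential number of products is unavoidable.

## 4. A family of hard quaternion matrices

We encode set intersection first in an invariant subspace problem, then in a quaternion Hermitian form, and finally in a pure matrix.

### 4.1. An invariant subspace problem

Let $t$ be even. A *necklace* is a class, under cyclic rotation, of binary words of length $t$ with $t/2$ zeros. There are at least $2^t/(t(t+1))$ necklaces. Let $\mathcal S_1,\mathcal S_2\subset\{0,1\}^t$ be unions of necklaces.

Let $\mathcal T$ be the real space with orthonormal basis $f_w$, indexed by binary words with $|w|\le t$. For $\ell\in\{1,2\}$ and $b\in\{0,1\}$, define
$$S_b^{(\ell)}f_w=\begin{cases}f_{wb},&\text{if }|w|<t-1\text{ or }wb\in\mathcal S_\ell,\\0,&\text{otherwise.}\end{cases}$$
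Let $\Pi^{(\ell)}$ project onto the words of length less than $t$.

On $F=(\mathcal T\oplus\mathcal T)\otimes\mathbb R^t$, put
$$S_b=(S_b^{(1)}\oplus S_b^{(2)})\otimes I_t,\qquad \Pi=(\Pi^{(1)}\oplus\Pi^{(2)})\otimes I_t .$$
Let $\iota_\ell:\mathbb R^t\to F$ be the inclusion at $f_\emptyset$ in the $\ell$th tree. In this section, $P_0$ and $P_1$ project onto the first and last $t/2$ coordinates of $\mathbb R^t$. Put $h=(2t+2)^{-1/2}$.

Consider six unknown matrices $K_i:B_i\to A_i$, where
$$A_i=\mathbb R^t,\qquad B_1=B_2=\mathbb R^t,\qquad B_3=B_4=B_5=F,\qquad B_6=\mathbb R^t\oplus F .$$
Write $K_6=[K_6',K_6'']$, and impose nine equations:

| Label $(i,j)$ | Equation |
|---|---|
| $(2,1)$ | $K_2K_1=I$ |
| $(3,1)$, $(3,2)$ | $K_3\iota_1=hI$, $\ K_3\iota_2=hI$ |
| $(3,4)$, $(3,5)$ | $K_4=K_3\Pi$, $\ K_5=K_3\Pi$ |
| $(6,1)$, $(6,3)$ | $K_1=\sqrt2K_6'$, $\ K_3=\sqrt2K_6''$ |
| $(6,4)$, $(6,5)$ | $K_6'P_0K_4=K_6''S_0$, $\ K_6'P_1K_5=K_6''S_1$ |

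Equation $(i,j)$ has the form $H_1K_j+H_2=K_i(H_3K_j+H_4)$, with real coefficients of norm at most $\sqrt2$.

We pack the equations into two operators, in the spirit of Gelfand and Ponomarev [7]. Let $A=\bigoplus A_i$, $B=\bigoplus B_i$ and $E=A\oplus B$. Let $\Delta$ multiply $A_i\oplus B_i$ by the integer $i$. Let the block of $T$ from $A_j\oplus B_j$ to $A_i\oplus B_i$ be $\left[\begin{smallmatrix}H_1&H_2\\H_3&H_4\end{smallmatrix}\right]$ if $(i,j)$ is a label, and zero otherwise. Then
$$\dim A=6t,\qquad \dim E\le Ct2^t,\qquad \|\Delta\|,\|T\|\le C .$$

For a matrix $K$ from $B$ to $A$, define
$$\mathcal R_Z(K)=\begin{bmatrix}I&-K\end{bmatrix}Z\begin{bmatrix}K\\I\end{bmatrix}.$$
This vanishes exactly when the graph of $K$ is invariant under $Z$. The blocks of $\mathcal R_\Delta(K)$ are $(i-j)K_{ij}$. For block diagonal $K$, the blocks of $\mathcal R_T(K)$ are the residuals of the nine equations.

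**Lemma 4.**

(a) *If $\mathcal S_1\cap\mathcal S_2\neq\emptyset$, some real $K$ with $\|K\|\le1$ satisfies $\mathcal R_\Delta(K)=\mathcal R_T(K)=0$.*

(b) *Suppose that $\mathcal S_1\cap\mathcal S_2=\emptyset$. If a quaternion matrix $K$ satisfies $\|K\|\le1+\delta$ and $\|\mathcal R_\Delta(K)\|,\|\mathcal R_T(K)\|\le\delta$, then $\delta\ge c/t$.*

*Proof.* For a unitary $t\times t$ matrix $U$, define $Z_\emptyset=I$ and $Z_{wb}=UP_bZ_w$.

(a) Let $b_0\cdots b_{t-1}$ lie in both sets. Order the coordinate vectors of $\mathbb R^t$ as $z_0,\dots,z_{t-1}$ so that $z_i\in\operatorname{Ran}P_{b_i}$. Put $Uz_i=z_{i+1}$, with indices modulo $t$.

Then $Z_wz_i=z_{i+|w|}$ if $w=b_i\cdots b_{i+|w|-1}$, and $Z_wz_i=0$ otherwise. Thus $\sum_{|w|=j}Z_wZ_w^T=I$ for every $j$. Also $Z_w=0$ for every word of length $t$ outside $\mathcal S_1\cap\mathcal S_2$.

Let $V:F\to\mathbb R^t$ have the block $hZ_w$ at $w$ in each tree. Then $VV^T=I$ and $UP_bV\Pi=VS_b$. The following contractions solve all nine equations:
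$$K_1=U,\quad K_2=U^T,\quad K_3=V,\quad K_4=K_5=V\Pi,\quad K_6=[U,V]/\sqrt2 .$$

(b) We may assume that $\delta\le1$. The off-diagonal blocks of $K$ have norm at most $\delta$, so its diagonal blocks satisfy each equation up to $C\delta$. Equation $(2,1)$ and the norm bound place the singular values of $K_1$ within $C\delta$ of $1$. Hence $K_1$ is within $C\delta$ of a unitary matrix $U$. For $V=K_3$, the other equations give
$$\|V\iota_\ell-hI\|\le C\delta,\qquad \|UP_bV\Pi-VS_b\|\le C\delta. \tag{2}$$

Fix $\ell$, and let $hY_w$ be the block of $V$ at $w$ in tree $\ell$. For words of length $t$ outside $\mathcal S_\ell$, set $Y_w=0$ instead. Define
$$\xi_0=\|Y_\emptyset-I\|_F,\qquad \xi_{j+1}^2=\sum_{|w|=j}\sum_b\|Y_{wb}-UP_bY_w\|_F^2 .$$
The matrices in (2) have $t$ rows, so $\sum_{j=0}^t\xi_j^2\le Ch^{-2}t\delta^2\le Ct^2\delta^2$.

Put $d_j^2=\sum_{|w|=j}\|Y_w-Z_w\|_F^2$. Since $\sum_b\|UP_bD\|_F^2=\|D\|_F^2$ for every $D$, the triangle inequality gives $d_{j+1}\le d_j+\xi_{j+1}$. Therefore
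$$\sum_{|w|=t,\ w\notin\mathcal S_\ell}\|Z_w\|_F^2\le d_t^2\le(t+1)\sum_j\xi_j^2\le Ct^3\delta^2 .$$
Every word of length $t$ is missing from at least one of the two sets. Thus $t=\sum_{|w|=t}\|Z_w\|_F^2\le Ct^3\delta^2$. $\square$

**Remark (rotations).** Conjugate $S_0^{(\ell)},S_1^{(\ell)},\Pi^{(\ell)}$ by an orthogonal matrix $O_\ell$ that fixes $f_\emptyset$. This conjugates $T$ by an orthogonal matrix preserving every $A_i$ and $B_i$. Lemma 4, and hence the rest of this section, remains valid for the rotated data.

### 4.2. A quaternion Hermitian form

For $x=(x^0,\dots,x^3)\in E_{\mathbb H}^4$, introduce the coordinates
$$x_a=\frac12\sum_{\mu=0}^3e_\mu e_a\,x^\mu,\qquad a=0,\dots,3 .$$
This change of coordinates is unitary, because $\frac14\sum_\mu e_\mu q\bar e_\mu=\operatorname{Re}q$ for every $q\in\mathbb H$.

For $z\in E_{\mathbb H}$ with parts $z_A,z_B$, put $J_\lambda(z)=\lambda\|z_B\|^2-\|z_A\|^2$. Let $\gamma=c_0/t$ for a sufficiently small absolute constant $c_0$. Define the Hermitian matrix $M'$ by
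$$x^HM'x=J_2(x_0)+\gamma^2J_{1+\gamma^2}(y)+\gamma^4J_2(x_2)+\gamma^4J_2(x_3),\qquad y=x_1+\Delta x_2+Tx_3. \tag{3}$$
Testing real subspaces with differently scaled copies is suggested by the theory of real perturbation values [4].

For an integer $r\ge24t$, put $M=M'\oplus(-I_{r-24t})$, and let $N$ be its size.

**Lemma 5.** *The matrix $M$ has norm at most $C$ and at least $r$ eigenvalues below $-c\gamma^4$. Moreover:*

(a) *If the sets intersect, some real subspace $W$ of codimension $r$ satisfies $x^HMx\ge c\|Mx\|^2$ on $W_{\mathbb H}$.*

(b) *If they are disjoint, no real subspace $W$ of codimension at most $r$ satisfies $x^HMx\ge-\gamma^4\|x\|^2$ on $W_{\mathbb H}$.*

*Proof.* Write $M'=\Psi^HD\Psi$, where $\Psi x=(x_0,y,x_2,x_3)$ and $D$ is diagonal. Both $\Psi$ and $\Psi^{-1}$ have norm at most $C$, and $D$ has $24t$ entries that are at most $-\gamma^4$. This proves the first assertion.

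(a) Let $W_0$ be the graph from Lemma 4(a), and take $W=W_0^4\oplus0$. For $x\in W_{\mathbb H}$, each of $x_0,y,x_2,x_3$ lies in $(W_0)_{\mathbb H}$, where $\|z_A\|\le\|z_B\|$. Hence
$$x^HMx\ge\tfrac12\|x_0\|^2+\tfrac12\gamma^4\big(\|y\|^2+\|x_2\|^2+\|x_3\|^2\big)\ge c\|D\Psi x\|^2\ge c\|Mx\|^2 .$$

(b) Suppose that $W$ exists. Deleting the last $r-24t$ coordinates is injective on $W$ and preserves the inequality. We may therefore assume that $r=24t$ and $M=M'$. By (3),
$$J_2(x_0)\ge-C\gamma^2\|x\|^2\qquad(x\in W_{\mathbb H}). \tag{4}$$

For real $x$, the two parts of $x_0$ have norms $\|x_A\|/2$ and $\|x_B\|/2$. So (4) gives $\|x_A\|\le2\|x_B\|$ on $W$. By dimension, $W$ is the graph of a real map $R:B^4\to A^4$ with $\|R\|\le2$.

In the new coordinates, the parts $z_a=(x_a)_B$ of a vector in $W_{\mathbb H}$ are arbitrary, and
$$(x_a)_A=\sum_{a'}\rho(e_a\bar e_{a'})z_{a'},\qquad \rho(q)=\frac14\sum_{\mu,\nu}e_\mu q\bar e_\nu R_{\mu\nu}.$$
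All diagonal blocks of this map equal $K:=\rho(1)$. Every off-diagonal block is one of $\pm\rho(e_1),\pm\rho(e_2),\pm\rho(e_3)$.

Now take $z=(0,z_1,z_2,z_3)$. Then $J_2(x_0)=-\|(x_0)_A\|^2$, so (4) gives $\|\rho(e_a)\|\le C\gamma$ for $a=1,2,3$. With $\Gamma=\left[\begin{smallmatrix}K\\I\end{smallmatrix}\right]$, it follows that $\|x_a-\Gamma z_a\|\le C\gamma\|z\|$.

Since $J_2(x_0)\le0$, the assumption on $W$ and (3) also give $J_{1+\gamma^2}(y)\ge-C\gamma^2\|z\|^2$. Thus $\|y_A\|\le\|y_B\|+C\gamma\|z\|$. The same inequality, with a larger $C$, holds for
$$y'=\Gamma z_1+\Delta\Gamma z_2+T\Gamma z_3 .$$

We apply it three times.

- Taking $z_2=z_3=0$ gives $\|K\|\le1+C\gamma$.
- Taking $z_3=0$ and $z_1=-(\Delta\Gamma z_2)_B$ gives $\|\mathcal R_\Delta(K)\|\le C\gamma$.
- Taking $z_2=0$ and $z_1=-(T\Gamma z_3)_B$ gives $\|\mathcal R_T(K)\|\le C\gamma$.

These constants do not depend on $c_0$. For small $c_0$, this contradicts Lemma 4(b). $\square$

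### 4.3. Realization by pure matrices

Let $u=(e_1,e_2,e_3)^T/\sqrt3$, and let $\beta>0$ be a sufficiently small absolute constant. In bounds of the form $C\beta$, the constant $C$ does not depend on $\beta$.

**Lemma 6.** *There are pure matrices $X'\in\mathbb H^{3N\times N}$ and $X''\in\mathbb H^{3N\times6N}$ such that:*

- *$X'^HX'=I-\beta M$;*
- *$X'=G(u\otimes I_N)$ for a real $G$ with $\|G-I\|\le C\beta$;*
- *$X''X''^H$ is the orthogonal projector onto $(\operatorname{Ran}X')^\perp$.*

*Proof.* The component $M_0$ is symmetric, and the channels $M_a$ are skew-symmetric. For $a=1,2,3$, the Hermitian matrix
$$\Sigma_a=(I-\beta M_0-3\beta M_ae_a)^{1/2}$$
has entries in $\mathbb R+\mathbb Re_a$. Put
$$X'=\frac1{\sqrt3}\begin{bmatrix}e_1\Sigma_2\\e_2\Sigma_3\\e_3\Sigma_1\end{bmatrix},\qquad G=\sqrt3\,[X_1',X_2',X_3'].$$
Then $X'$ is pure and $X'^HX'=\frac13\sum_a\Sigma_a^2=I-\beta M$. The second property follows from $\|\Sigma_a-I\|\le C\beta$.

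To construct $X''$, let $D_e=\operatorname{diag}(e_1,e_2,e_3)$ and
$$v_1=(0,1,-1)^T,\qquad v_2=(-1,0,1)^T,\qquad v_3=(1,-1,0)^T .$$
Let $\Theta$ have the six columns $D_ev_a/\sqrt6$ and $D_ev_ae_a/\sqrt6$. It is pure, and $\Theta\Theta^H=I-uu^H$.

The map $R\mapsto\Theta R\Theta^H$ takes $\mathbb R^{6\times6}$ onto
$$\{H\in\mathbb H^{3\times3}:Hu=0,\ u^HH=0\}.$$
Indeed, for $a\ne a'$ its image contains $D_ev_a\,q\,v_{a'}^TD_e^H$ for each $q\in\{1,e_a,\bar e_{a'},e_a\bar e_{a'}\}$, and these four quaternions form a real basis of $\mathbb H$. The matrices $v_av_{a'}^T$ with $a\ne a'$ span all real matrices with zero row and column sums. Fix a real-linear right inverse of this map.

Now put
$$H=G^T\big(I-X'(I-\beta M)^{-1}X'^H\big)G-\Theta\Theta^H\otimes I_N .$$
This matrix is Hermitian, annihilates $u\otimes I_N$, and has norm at most $C\beta$. Apply the fixed right inverse to each of its $N^2$ slices of size $3\times3$. This gives a real $R$ with
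$$(\Theta\otimes I)R(\Theta\otimes I)^H=H .$$

Each $N\times N$ block of $R$ is a fixed linear combination of the real component blocks of $H$, so $\|R\|\le C\beta$. Since $H$ is Hermitian, we may replace $R$ by its symmetric part. Then $X''=G^{-T}(\Theta\otimes I)(I+R)^{1/2}$ has the required properties. $\square$

Let $k\ge24t$. The hard matrix is defined as follows.

- For $\mathcal C=\mathcal I_k$, take $r=4k$ and $X=X'$.
- For $\mathcal C=\mathcal P_k$, take $r=k$ and $X=[X',X'']$.

**Lemma 7.** *There is $g=ct^{-4}\le1$ such that, for both classes, $\operatorname{opt}(X)\le1$ if the sets intersect and $\operatorname{opt}(X)\ge1+g$ if they are disjoint.*

*Proof.* When the sets intersect, take $W$ from Lemma 5(a), and let $Q\in\mathbb R^{N\times r}$ be an orthonormal basis of $W^\perp$.

**Class $\mathcal I_k$, intersecting sets.** The matrix $Z=Q\Lambda_k$ is pure. Define a real matrix $P$ by $G^TP=-\sqrt3\,[Z_1;Z_2;Z_3]$. Then $X^HP=Z$ and $\|P\|\le C$.

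The matrix $Y=\theta P\Lambda_kQ^T$ lies in $\mathcal I_k$. Since $\Lambda_k^2\succeq I$, a small absolute constant $\theta>0$, chosen independently of $\beta$, gives
$$I-(X-Y)^H(X-Y)=\beta M+2\theta Q\Lambda_k^2Q^T-Y^HY\succeq\beta M+\theta QQ^T .$$

Write $x=w+z$ with $w\in W_{\mathbb H}$ and $z=QQ^Tx$. Lemma 5(a) yields
$$x^HMx\ge c\|Mw\|^2-2\|Mw\|\|z\|-\|M\|\|z\|^2\ge-C\|z\|^2 .$$
Thus $\beta M+\theta QQ^T\succeq0$ for small $\beta$, and $\|X-Y\|\le1$.

**Class $\mathcal I_k$, disjoint sets.** Suppose that $\|X-Y\|^2\le1+\beta\gamma^4$ for some $Y\in\mathcal I_k$. By (1), $Y$ vanishes on a real subspace $W$ of codimension at most $r$. Then $x^HMx\ge-\gamma^4\|x\|^2$ on $W_{\mathbb H}$, contrary to Lemma 5(b).

**Class $\mathcal P_k$, intersecting sets.** Take $L=[X'QQ^T,0]\in\mathcal P_k$. The two blocks of $X-L=[X'(I-QQ^T),X'']$ are contractions with orthogonal ranges. Hence $\|X-L\|\le1$.

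**Class $\mathcal P_k$, disjoint sets.** The matrix $XX^H$ is the identity on $(\operatorname{Ran}X')^\perp$. By Lemma 5, it has an invariant subspace $\mathcal E\subset\operatorname{Ran}X'$ of dimension $k$ on which it is at least $1+\lambda$, where $\lambda=c\beta\gamma^4\le\beta\gamma^4$.

Let $\eta\le1$ be a small absolute constant, and suppose that $L\in\mathcal P_k$ satisfies
$$\|X-L\|^2\le1+\eta^2\lambda/2 .$$
Then $\mathcal E\cap\ker L^H=0$, so $L^H$ maps $\mathcal E$ onto its whole range. For each unit vector $f\perp\operatorname{Ran}X'$, there is therefore $z\in\mathcal E$ with $L^H(f+z)=0$. For this vector,
$$\lambda\|z\|^2\le(f+z)^H(XX^H-I)(f+z)\le\tfrac12\eta^2\lambda(1+\|z\|^2),$$
so $\|z\|\le\eta$. Since $f+z\perp\operatorname{Ran}L$, every unit vector in $\operatorname{Ran}L$ is within $\eta$ of $\operatorname{Ran}X'$. It is thus within $\eta+C\beta$ of $\operatorname{Ran}(u\otimes I)$.

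Write $Y^{(a)}=e_aY\bar e_a$, and let $\mathbf 1=(1,1,1)^T$. The matrix
$$[u^{(1)},u^{(2)},u^{(3)}]=D_e(2I-\mathbf 1\mathbf 1^T)/\sqrt3$$
has smallest singular value $1/\sqrt3$. For small $\eta$ and $\beta$, the ranges of $L^{(1)},L^{(2)},L^{(3)}$ therefore form a direct sum.

Purity gives $L+L^{(1)}+L^{(2)}+L^{(3)}=0$. So $Lx=0$ implies $L^{(a)}x=0$ for each $a$. Because $L+L^{(a)}=2e_aL_a$, it also implies $L_ax=0$. Consequently, the real matrix $[L_1;L_2;L_3]$ has rank at most $k$.

The first $N$ columns of $L$ thus vanish on a real subspace of codimension at most $r$. As in the previous disjoint case, this contradicts Lemma 5(b). $\square$

## 5. Lower bound on the execution cost

Communication arguments have been used for matrix–vector lower bounds before [15]. Here a reply is a vector of exact real numbers, longer than the sets it encodes, so it cannot simply be transmitted. We remove its length by a lazily sampled rotation, in the spirit of [6]. We remove its infinite precision by Gaussian noise, using the conditioning argument of [12].

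**Theorem 8.** *There are absolute constants $c,C,t_0$ with the following property. Let $t\ge t_0$ be even, and let*
$$24t\le k\le2^t,\qquad m,n\ge Ct2^t,\qquad 0<\varepsilon\le ct^{-4}.$$
*Let $\mathcal C$ be $\mathcal I_k$ or $\mathcal P_k$. Suppose that an algorithm uses at most $q$ products and, for every pure $X\in\mathbb H^{m\times n}$, returns $Y\in\mathcal C$ satisfying*
$$\|X-Y\|\le(1+\varepsilon)\operatorname{opt}(X)$$
*with probability at least $2/3$. Then $q\ge2^{t/2}/t^C$.*

*Proof.* We may assume that $1\le q\le2^{t/2}$. Two players hold $\mathcal S_1$ and $\mathcal S_2$. Let $O_1,O_2$ be independent Haar orthogonal matrices on $\mathcal T$ that fix $f_\emptyset$. Build $X$ from the rotated data.

Its dimensions are at most $7N\le Ct2^t$. The algorithm applies at this size after padding the input with zeros and restricting the output.

**Step 1: a test for intersection.** Put
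$$\tilde X=X+\tau\sum_{a=1}^3\Xi_ae_a,\qquad \tau=\frac{g}{C\sqrt N},$$
where the $\Xi_a$ are independent real standard Gaussian matrices. With probability at least $0.99$, we have $\|\tilde X-X\|\le g/10$. Choose the constant in the theorem so that $\varepsilon\le g/10$.

Run the algorithm on $\tilde X$, and let $D=\tilde X-Y$. When the noise bound holds and the algorithm succeeds, Lemma 7 gives
$$\|D\|\le1+g/4\ \text{ if the sets intersect},\qquad \|D\|\ge1+9g/10\ \text{ otherwise}.$$

For a uniformly random unit vector $z$, with probability at least $0.99$,
$$cN^{-1/2}\|D\|^{2p}\le\|(D^HD)^pz\|\le\|D\|^{2p}.$$
Taking $p=\lceil Cg^{-1}\log N\rceil$ separates the two cases.

A quaternion product can be computed from twelve real products with the channels or their transposes. We therefore have a test that uses $q_1\le t^Cq$ such real products and succeeds with probability at least $2/3-0.02$.

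**Step 2: approximate replies suffice.** Condition on $O_1,O_2$. For each channel, we may assume that the right query vectors are orthonormal, and likewise the left ones.

Consider a new right query $x$ to channel $a$. The components of the reply along earlier left queries to that channel are already known. Given the past, the rest of the reply is distributed as $P(X_ax+\tau\xi)$. Here $P$ projects away from those left queries, and $\xi$ is a fresh standard Gaussian vector. Left queries are treated symmetrically.

Replace $X_ax$ by any approximation within distance $\zeta=\tau/(100q_1)$, computed before $\xi$ is drawn. This changes the conditional law of the reply by at most $\zeta/\tau$ in total variation. Over all queries, the change is at most $0.01$.

It thus suffices to supply $q_1$ products of $X_a$ or $X_a^T$ with unit vectors, each to accuracy $\zeta=2^{-O(t)}$. The resulting test succeeds with probability greater than $0.6$.

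**Step 3: reduction to the players' matrices.** Sections 4.2 and 4.3 build $X$ from $T$ by a bounded number of operations on matrices of bounded norm. These are sums, products, transpositions, assembly and extraction of blocks or components, and inverses and square roots of matrices within $1/2$ of the identity.

Replace each inverse and square root by a Taylor polynomial of degree $O(t)$. This approximates the channels within $\zeta/2$. Each approximate channel, or its transpose, can be applied to a vector by at most $t^C$ vector operations. Each operation is an addition, a product with $T$ or $T^T$, or a product with a matrix of bounded norm known to both players. Such a computation amplifies errors by at most $2^{t^C}$.

A product with $T$ or $T^T$ requires $O(t)$ products with the private matrices
$$O_\ell ZO_\ell^T,\qquad Z\in\big\{S_b^{(\ell)},\ (S_b^{(\ell)})^T,\ \Pi^{(\ell)}\big\}.$$
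In total, the test needs $q_2\le t^Cq$ private products, each on a unit vector and to accuracy $2^{-t^C}$. If $2q_2+1>\dim\mathcal T=2^{t+1}-1$, the theorem follows. Assume otherwise.

**Step 4: the protocol.** For player $\ell$, maintain a public orthonormal list $p_1,p_2,\dots$ and a private orthonormal list $p_1',p_2',\dots$ with $O_\ell p_i'=p_i$. Both lists start with $f_\emptyset$. To multiply a public vector $x$ by $O_\ell ZO_\ell^T$, proceed as follows.

1. Append one vector to the public list, by a fixed rule, so that its span contains $x$. Append the preimage of that vector to the private list. The player now knows $x'=O_\ell^Tx$.
2. Append one vector to the private list, by a fixed rule, so that its span contains $Zx'$. Append the image of that vector to the public list.
3. Send the coordinates of $Zx'$ in the private list, rounded to $t^C$ bits each. These approximate the coordinates of the desired product in the public list.

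By induction, given the history, $O_\ell$ is Haar distributed subject to the constraints $O_\ell p_i'=p_i$. The new preimage in item 1 and the new image in item 2 are therefore uniform on the unit spheres orthogonal to their respective lists.

The player can draw the former with private randomness and the latter with shared randomness, without ever sampling $O_\ell$. This leaves the law of the computation unchanged, and only item 3 requires communication. Shared randomness also supplies the coins of the test and the vectors $\xi$.

The protocol decides whether two sets of necklaces intersect, with success probability greater than $0.6$. It sends at most $q_2(2q_2+1)$ rounded numbers. Lemma 2 gives
$$t^Cq^2\ge\frac{c\,2^t}{t(t+1)}.\qquad\square$$

Taking $t=\Theta(\varepsilon^{-1/4})$ gives the bound in the abstract. In terms of the dimension, rank $\Theta(\log n)$ and accuracy $c/\log^4n$ require $n^{1/2-o(1)}$ products on $n\times n$ matrices.

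**Corollary 9.** *Fix $\alpha\ge1$ and either format. Consider an algorithm that, given a budget of $v$ passes, uses at most $(vk\log n)^\alpha$ products on $n\times n$ inputs and returns a matrix in that format. For every sufficiently large $v$, there are a rank $k=O_\alpha(\log v)$ and a pure matrix $X$ of size $n=v^{O_\alpha(1)}$ such that*
$$\Pr\Big[\|X-Y\|>\Big(1+\frac{c_\alpha}{\log^4v}\Big)\operatorname{opt}(X)\Big]>\frac13 .$$

*Proof.* Let $t$ be the least even integer above $4\alpha\log_2v$. Take $k=24t$ and $n=\lceil Ct2^t\rceil$. For large $v$, we have $(vk\log n)^\alpha<2^{t/2}/t^C$, so Theorem 8 applies. $\square$

The corollary covers the subspace and block Krylov algorithms of [1], with oversampling polynomial in $k\log n$, followed by any post-processing into either format. For unconstrained real matrices of the same size, Lemma 1 gives relative excess error $O_\alpha(\log^2v/v^2)$.

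The obstruction concerns keeping the rank budget. The pure matrix $XQ_0$ in Algorithm 1 has rank at most $64k$, needs only polynomially many products, and already has error at most $(1+\varepsilon)\operatorname{opt}(X)$.

## 6. Conclusion and future work

Pass-efficient guarantees for quaternion matrices can be strengthened to compete with the best pure output, in the same order of passes as block Krylov iteration. In the worst case, the price is a number of matrix–vector products exponential in a power of $1/\varepsilon$, and no algorithm based on such products avoids it. Three questions remain open.

- **The exponent.** Our lower and upper bounds have exponents $\varepsilon^{-1/4}$ and $\varepsilon^{-1/2}$. The lower bound pays for two nested scales in (3), and we do not know whether one can be removed.
- **Fixed rank.** The hard matrices need rank at least of order $\varepsilon^{-1/4}$. For fixed $k$, polynomially many products may suffice.
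- **Entrywise access.** Theorem 8 counts matrix–vector products. It does not give a comparable memory bound for general streaming algorithms.
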